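# The number of steps of a shrinking projection method for polyhedral split feasibility problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the shrinking projection method of Tuyen, Ha and Thuy, with exact projections, for consistent split feasibility problems in uniformly convex and smooth Banach spaces. When the sets are polyhedra, the method reaches the nearest solution exactly, and the number of steps is bounded in terms of the numbers of inequalities alone. Exponential growth of this bound is unavoidable. For a single orthant in Euclidean $\mathbb R^m$, the worst case over all domain spaces lies between $2^{m-1}$ and $2^m-1$. For a Euclidean domain and even $m$, we give $m$ linear inequalities, with integer coefficients of $O(m^2)$ digits, on which the method takes exactly $2^{m/2+1}-2$ steps. For $m$ linear equations with residual measured in $\ell_p^m$, at most $2m$ steps are needed if $p=2$, while for every other $p\in(1,\infty)$ a suitable norm on the domain forces superpolynomially many.

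**Keywords** Split feasibility problem · Shrinking projection method · Finite termination · Worst-case complexity

**Mathematics Subject Classification (2020)** 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $E$ and $F$ be uniformly convex and smooth real Banach spaces and let $T:E\to F$ be a bounded linear operator. Given closed convex sets $L_1,\dots,L_N\subset E$ and $K_1,\dots,K_M\subset F$, the multiple-set split feasibility problem asks for a point of

$$S=\Big(\bigcap_{i=1}^N L_i\Big)\cap T^{-1}\Big(\bigcap_{j=1}^M K_j\Big). \tag{1}$$

Its two-set form goes back to Censor and Elfving [1]. We assume throughout that $S\ne\emptyset$.

A shrinking projection method [13] separates the current iterate from $S$ by half-spaces, called *cuts*. It keeps every cut and projects the starting point $x_0$ onto their intersection. Tuyen, Ha and Thuy [14] gave such a method for the split common null point problem. Its specialization to (1), with step parameters $r_n$, is Algorithm 1 below.

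**Theorem 1.1** [14, Theorem 4.3] *If $0<\inf_n r_n\le\sup_n r_n<\infty$, then the sequence generated by Algorithm 1 converges strongly to $P_Sx_0$.*

In both numerical examples of [14] all the sets are boxes, and the method is reported to be faster than the methods it is compared with. This suggests that it may stop exactly on such problems. Termination is not automatic: a cut is a combination of the defining inequalities with weights that depend on the iterate, so a continuum of cuts is available. The closest earlier result we know is due to Pang.

**Theorem 1.2** [11, Theorem 3.5] *Let $S\neq\emptyset$ be the intersection of finitely many closed convex sets in a Euclidean space, and let $\bar x=P_Sx_0$. Consider the method that accumulates the cuts obtained by projecting each iterate onto all the sets. Suppose that each set coincides near $\bar x$ with a cone with vertex $\bar x$, and that $x_0-\bar x$ is interior to the normal cone of $S$ at $\bar x$. Then $\bar x$ is reached in finitely many steps.*

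The proof is by compactness and gives no bound on the number of steps. We are led to two questions.

**Question 1.** If the sets in (1) are polyhedra, does Algorithm 1 always reach $P_Sx_0$, within a number of steps that depends only on the numbers of inequalities?

**Question 2.** How large can this number be? Is it polynomial, at least for one box in a Euclidean space?

Theorem 3.2 answers Question 1 affirmatively, with no interiority condition and for arbitrary $r_n>0$. A polyhedron with $m$ inequalities accounts for at most $4^m-1$ steps, and an orthant of $\ell_p^m$ for at most $2^m-1$.

Our main results concern Question 2. Theorem 3.4 shows that the bound for the orthant of $\ell_2^m$ is sharp within a factor of two when the space $E$ is allowed to vary. Theorem 3.6 shows that the method is exponential even between Euclidean spaces, on inputs of polynomial length. In that example, exponentially many steps pass before the distance to $S$ falls by even one percent.

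The recursive doubling behind Theorem 3.6 is in the tradition of Klee and Minty [9], and of the lower bound of De Loera, Haddock and Rademacher [3] for Wolfe's method. Those algorithms drop elements from a working set and later have to recover them. Algorithm 1 drops nothing, so our construction must make the stored cuts useless while they remain in force. Kelley's method also keeps its cuts, but its standard exponential example [10, Section 3.3.2] uses a non-polyhedral function.

Section 2 collects the tools, and Section 3 proves the upper and lower bounds. Section 4 treats linear equations, characterizes the finite-dimensional sets on which the method always stops, and covers piecewise affine split minimization. Section 5 gives two exact examples.

## 2 Preliminaries

We write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$. The normalized duality mapping $J_E:E\to E^*$ is the homogeneous bijection determined by $\langle x,J_Ex\rangle=\|x\|^2=\|J_Ex\|^2$. The metric projection onto a non-empty closed convex set $C$ is denoted by $P_C$. The Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$.

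A *polyhedron with $m$ inequalities* is a non-empty set of the form
$$\{y:\langle y,a_i\rangle\le\beta_i,\ i=1,\dots,m\},$$
where the $a_i$ are continuous linear functionals. The whole space is the case $m=0$. A *box* in $\mathbb R^m$ is a product of non-empty closed intervals. An *orthant* is a box of the form $\{y:y\le c\}$.

In $\ell_p^m$, $1<p<\infty$, the projection onto a box acts coordinatewise. Moreover, $Jy$ is a positive multiple of $\varphi(y)$, where $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$ is applied to each coordinate.

A closed convex subset of a finite-dimensional space is *boundedly polyhedral* if its intersection with every polytope is a polytope or is empty.

**Lemma 2.1** (see [14, Lemma 2.1]) *Let $C\subset E$ be closed and convex, let $w\in E$ and let $y\in C$. Then $y=P_Cw$ if and only if $\langle v-y,J_E(w-y)\rangle\le0$ for all $v\in C$.*

**Lemma 2.2** (see [8, Section 5]) *A closed convex subset $K$ of a finite-dimensional space is boundedly polyhedral if the cone $\bigcup_{t\ge0}t(K-y)$ is closed for every $y\in K$.*

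**Lemma 2.3** (see [12]) *A family of non-zero vectors in Euclidean $\mathbb R^m$ with pairwise non-positive inner products has at most $2m$ members.*

**Lemma 2.4** (see [6]) *The average of $k$ independent copies of a random variable $X$ with $|X|\le B$ differs from $\mathbb EX$ by more than $\eta$ with probability at most $2\exp(-k\eta^2/(2B^2))$.*

## 3 Main results

The method of [14, Theorem 4.3] can be written as follows.

**Algorithm 1** Let $x_0\in E$, $C_0=E$ and $r_n>0$. For $n\ge0$:

1. For each $j$, put $y_{j,n}=P_{K_j}Tx_n$ and $z_{j,n}=x_n-r_nJ_E^{-1}T^*J_F(Tx_n-y_{j,n})$.
2. Choose $j_n$ maximizing $\|z_{j,n}-x_n\|$. Put $y_n=y_{j_n,n}$ and $z_n=z_{j_n,n}$.
3. Choose $i_n$ maximizing $\|P_{L_i}z_n-z_n\|$. Put $t_n=P_{L_{i_n}}z_n$.
4. Put $x_{n+1}=P_{C_{n+1}}x_0$, where
$$C_{n+1}=\{z\in C_n:\ \langle Tz-y_n,J_F(Tx_n-y_n)\rangle\le0,\ \ \langle z-t_n,J_E(z_n-t_n)\rangle\le0\}.$$

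In [14] the first cut appears as $\langle x_n-z,J_E(x_n-z_n)\rangle\ge r_n\|Tx_n-y_n\|^2$. Substituting $J_E(x_n-z_n)=r_nT^*J_F(Tx_n-y_n)$ gives the form above.

By Lemma 2.1, $S\subset C_n$ for all $n$. Hence, once an iterate lies in $S$, it and all later iterates equal $P_Sx_0$. The *number of steps* is
$$\nu=\inf\{n:x_n\in S\}\in\{0,1,\dots,\infty\}.$$

By the *single-set problem* for $K$ we mean the case $N=M=1$, $L_1=E$, $K_1=K$. The second cut is then void, and the iterates do not depend on $r_n$.

Call $w_1,\dots,w_H\in F\setminus K$ a *chain* for a closed convex set $K\subset F$ if
$$\langle w_l-P_Kw_k,\ J_F(w_k-P_Kw_k)\rangle\le0\qquad(k<l). \tag{2}$$
Let $\chi(K)$ be the supremum of the lengths of the chains for $K$. We use the same notation for subsets of $E$. The first lemma is a quantitative counterpart of the compactness argument in [11].

**Lemma 3.1**

*(i) If $K$ is a polyhedron with $m$ inequalities, then $\chi(K)\le4^m-1$. If $K$ is a half-space, then $\chi(K)\le1$.*

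*(ii) If $K$ is a point and $\dim F=m$, then $\chi(K)\le3^m$.*

*(iii) If $F=\ell_p^m$, then $\chi(K)\le3^m-1$ for a box and $\chi(K)\le2^m-1$ for an orthant.*

*Proof* Given a chain, put $y_k=P_Kw_k$, $\rho_k=w_k-y_k$ and $f_k=J_F\rho_k/\|\rho_k\|$. If $k<l$ and $\langle y_l-y_k,f_k\rangle=0$, then (2) gives
$$\langle\rho_l,f_k\rangle\le0,\qquad\text{and hence}\qquad\|f_l-f_k\|\ge\Big\langle\frac{\rho_l}{\|\rho_l\|},f_l-f_k\Big\rangle\ge1. \tag{3}$$
A $1$-separated set of unit vectors in a normed space of dimension $q$ has at most $3^q$ elements. Indeed, the open balls of radius $1/2$ about them are disjoint and lie in the ball of radius $3/2$. This proves (ii).

For (i), let $I_k\neq\emptyset$ be the set of inequalities active at $y_k$. If $h$ is annihilated by all $a_i$ with $i\in I_k$, then $y_k\pm th\in K$ for small $t$, so $\langle h,f_k\rangle=0$ by Lemma 2.1. Thus $f_k\in\operatorname{span}\{a_i:i\in I_k\}$. It follows that (3) holds whenever $k<l$ and $I_k=I_l$, so each set $I$ occurs at most $3^{|I|}$ times. Summing over non-empty $I$ gives $4^m-1$. For a half-space, (2) would say that $w_l\in K$, so a chain has at most one term.

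For (iii), suppose that $k<l$ and that $\rho_k$ and $\rho_l$ have the same sign vector. Then $y_k$ and $y_l$ agree on the support of $f_k$, while $\langle\rho_l,f_k\rangle>0$. This contradicts (3). There are $3^m-1$ non-zero sign vectors, and for an orthant only the $2^m-1$ non-negative ones occur. □

**Theorem 3.2** *For every $x_0$, all $r_n>0$ and any resolution of ties in Algorithm 1,*
$$\nu\le\sum_{i=1}^N\chi(L_i)+\sum_{j=1}^M\chi(K_j).$$
*In particular, if the sets are polyhedra, then $\nu$ is bounded in terms of their numbers of inequalities alone.*

*Proof* Consider a step $n$ with $x_n\notin S$. Suppose first that $Tx_n\notin K_j$ for some $j$. For $z\in S$, Lemma 2.1 gives
$$\langle x_n-z,T^*J_F(Tx_n-y_{j,n})\rangle\ge\|Tx_n-y_{j,n}\|^2>0.$$
Hence $z_{j,n}\ne x_n$, so $z_n\ne x_n$ and $Tx_n\notin K_{j_n}$. We charge this step to $K_{j_n}$.

Otherwise $z_n=x_n$ and $x_n\notin L_{i_n}$, and we charge the step to $L_{i_n}$.

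Since $x_l\in C_{k+1}$ for $l>k$, the points $Tx_n$ from the steps charged to $K_j$ satisfy (2) for $K_j$. Likewise, the points $x_n$ from the steps charged to $L_i$ satisfy (2) for $L_i$. □

We turn to lower bounds. The next lemma converts a sign pattern into a run of the algorithm.

**Lemma 3.3** *Let $\dim F=m$ and let $K\subset F$ be a closed convex cone. Suppose that $s_0,\dots,s_{H-1}\in F$ and $g_k=J_F(s_k-P_Ks_k)$ satisfy*
$$\langle s_n,g_k\rangle\ \begin{cases}>0,&n\le k,\\=0,&n=k+1,\\ \le0,&n>k+1.\end{cases} \tag{4}$$
*Then there is a uniformly convex and smooth renorming $E$ of $F$ such that the single-set problem for $K$, with $T$ the identity and $x_0=s_0$, has $\nu\ge H$.*

*Proof* Identify $F$ with $\mathbb R^m$. By (4), no $s_k$ lies in $K$, so we may assume $H\ge2$. For $1\le n<H$ and small $t>0$, put
$$c_n=1-t^{2n+1},\qquad v_n=\frac{s_0-t^{2n}s_n}{c_n},\qquad f_n=\frac{c_n\,g_{n-1}}{\langle s_0,g_{n-1}\rangle}.$$
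With $\alpha_{kn}=\langle s_k,g_{n-1}\rangle/\langle s_0,g_{n-1}\rangle$, we have
$$\langle v_k,f_n\rangle=\frac{c_n}{c_k}(1-\alpha_{kn}t^{2k})=\begin{cases}1-\alpha_{kn}t^{2k}+O(t^{2k+1}),&k<n,\\1,&k=n,\\1-t^{2n+1}+O(t^{2n+2}),&k>n.\end{cases}$$
Since $\alpha_{kn}>0$ for $k<n$, we can fix $t$ so that $0<\langle v_k,f_n\rangle<1$ whenever $k\ne n$.

For $\eta>0$, the quadratic form
$$Q_n(v)=\langle v,f_n\rangle^2+\eta\,|v-\langle v,f_n\rangle v_n|^2$$
is positive definite, with $Q_n(v_n)=1$ and $\nabla Q_n(v_n)=2f_n$. Fix $\eta$ and $\gamma\in(0,1)$ so that $Q_n(v_k)<\gamma$ for $k\ne n$, and set
$$\Psi(v)=(1-\gamma)^{-2}\sum_{n=1}^{H-1}\big(Q_n(v)-\gamma\big)_+^2.$$
The function $\Psi$ is even, convex, coercive and $C^1$. It vanishes near $0$ and is strictly convex near every point where it is positive. Hence $\{\Psi\le1\}$ is the unit ball of a smooth and strictly convex norm, which is uniformly convex by compactness. Let $E$ carry this norm. Since $\Psi(v_n)=1$ and $\nabla\Psi(v_n)$ is a positive multiple of $f_n$, we have $J_Ev_n=f_n$.

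By Lemma 2.1, $t^{2n}s_n$ is therefore the projection in $E$ of $s_0$ onto the half-space $\{z:\langle z,g_{n-1}\rangle\le0\}$. Because $K$ is a cone, the cut generated at any positive multiple of $s_k$ is $\langle z,g_k\rangle\le0$. So if $x_k=t^{2k}s_k$ for all $k<n$, then $C_n$ lies in that half-space and contains $t^{2n}s_n$ by (4). By induction, $x_n=t^{2n}s_n\notin K$ for all $n<H$. □

**Theorem 3.4** *Let $F=\ell_2^m$ and $K=\{y:y\le0\}$. The largest value of $\nu$ for the single-set problem, over all uniformly convex and smooth $E$, all $T$ and all $x_0$, lies between $2^{m-1}$ and $2^m-1$.*

*Proof* The upper bound follows from Lemma 3.1 and Theorem 3.2.

Let $H=2^{m-1}$. List the subsets of $\{1,\dots,m-1\}$ as $I_0,\dots,I_{H-1}$ in order of non-increasing size, so that $I_k\setminus I_n\ne\emptyset$ for $k<n$. Put $\tau=1/(2m^2)$, $\gamma_0=0$ and
$$\gamma_n=\frac{1+\tau^{2n-1}|I_{n-1}\cap I_n|}{|I_{n-1}\setminus I_n|}\in[1/m,m]\qquad(n\ge1).$$
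Let the last coordinate of $s_n$ be $1$. For $i<m$, let its $i$-th coordinate be $\tau^n$ if $i\in I_n$ and $-\gamma_n\tau^{1-n}$ otherwise. Then $g_k=(s_k)_+$ and
$$\langle s_n,g_k\rangle=1+\tau^{k+n}|I_k\cap I_n|-\gamma_n\tau^{k-n+1}|I_k\setminus I_n|.$$
This vanishes for $n=k+1$. The first two terms have sum in $[1,m]$. The subtracted term is at most $m^2\tau=1/2$ if $n\le k$, and at least $1/(m\tau)=2m$ if $n>k+1$. Thus (4) holds, and Lemma 3.3 applies. □

The norm in Theorem 3.4 stores the whole trajectory, so that theorem does not exclude a polynomial bound in Euclidean spaces. We now construct a Euclidean problem in which the iterates imitate a counter.

Fix $d\ge1$ and put
$$\Gamma=10^{4d},\qquad\delta=3\Gamma^{-2},\qquad\omega_j=10^{4(d-j)},\qquad\Delta=[0.99,1.01].$$
Write $x\in\mathbb R^{2d}$ as $(x^1,\dots,x^d)$, and call $x^j=(a_j,b_j)$ its block at *level* $j$. Let $E$ be $\mathbb R^{2d}$ with the Hilbert norm
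$$\|x\|^2=\sum_{j=1}^d\Gamma^{4j}|x^j|^2.$$
Define
$$\sigma_j(x)=3\Gamma\sum_{l>j}b_l,\qquad u_j(x)=1-\sigma_j(x)-\Gamma(a_j+b_j),\qquad v_j(x)=1-\sigma_j(x)-a_j.$$
These functions depend only on the blocks at levels $\ge j$. Consider the system
$$\sqrt{\omega_j}\,u_j(x)\le0,\qquad\sqrt{\omega_j}\,v_j(x)\le0\qquad(j=1,\dots,d). \tag{5}$$
It is satisfied when every block is $(2,0)$. It has the form $Tx\le c$, where $T$ is block triangular and invertible. We run Algorithm 1 from $x_0=0$ on the single-set problem for the orthant $\{y\le c\}\subset\ell_2^{2d}$. The cut generated at $x_k$ is
$$\Phi_k(z):=\sum_{j=1}^d\omega_j\big(u_j(x_k)_+\,u_j(z)+v_j(x_k)_+\,v_j(z)\big)\le0. \tag{6}$$

The idea is as follows. While the lower levels are being solved, every cut contains a small multiple of $u_j$. Two further steps make $u_j$ very negative. All those cuts then become slack, and the lower levels have to be solved again.

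To describe the run, define lists of words $e=e_d\cdots e_1$ in the letters $0,1,2,*$. The list $\mathcal W_0$ consists of the empty word, and
$$\mathcal W_j=\big(0\,\mathcal W_{j-1},\ \ 1\underbrace{*\cdots*}_{j-1},\ \ 2\,\mathcal W_{j-1}\big).$$
Thus $\mathcal W_d$ has $2^{d+1}-1$ words $e^{(0)},e^{(1)},\dots$, in lexicographic order from $0\cdots0$ to $2\cdots2$. A letter is $*$ exactly when some higher letter is $1$.

We say that $x$ *has type $e$* if it satisfies, at every level $j$, the condition in the middle column of Table 1.

**Table 1**

| $e_j$ | Condition at level $j$ | Consequence |
|---|---|---|
| $0$ | $\lvert x^j\rvert\le\delta$ | $u_j(x),\,v_j(x)\in\Delta$ |
| $1$ | $\Gamma a_j,\ \Gamma b_j\in[0.9,1.1]$ | $u_j(x)<0,\ \ v_j(x)\in\Delta$ |
| $2$ | $a_j\in[0.9,1.1],\ \ \lvert b_j\rvert\le\delta,\ \ v_j(x)\le0$ | $u_j(x)\le-\Gamma/2,\ \ v_j(x)\le0$ |
| $*$ | $\lvert x^j\rvert\le\delta$ | $u_j(x),\,v_j(x)\le-1$ |

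The consequence at level $j$ follows from the conditions at levels $\ge j$ alone. Indeed, the higher levels whose letter is not $1$ contribute at most $3\Gamma d\delta<10^{-3}$ to $|\sigma_j|$. Hence $|\sigma_j|\le10^{-3}$ if $e_j\ne*$, and $\sigma_j\ge2.6$ if $e_j=*$. Together with $\Gamma\delta\le3\cdot10^{-4}$, this gives the last column.

We shall also use the estimate
$$2(1.01)^2\sum_{l>j}\omega_l\le10^{-3}\omega_j. \tag{7}$$

**Proposition 3.5** *For $0\le n\le2^{d+1}-2$, the iterate $x_n$ has type $e^{(n)}$.*

*Proof* The point $x_0=0$ has type $0\cdots0$. Suppose that the assertion holds for all $k<n$, and write $x=x_n$ and $e=e^{(n)}$. We verify the conditions for $x$ by downward induction on the level. Fix $j$, and assume that they hold at all levels above $j$.

*Step 1. The earlier cuts.*

For $k<n$, let the *level* of the cut $\Phi_k$ be the least $h$ with $e^{(k)}_h\in\{0,1\}$. By (6) and Table 1,
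$$\Phi_k=\sum_{l\ge h}\omega_l(\alpha_lu_l+\beta_lv_l), \tag{8}$$
where $\alpha_l\in\Delta$ if $e_l^{(k)}=0$, $\beta_l\in\Delta$ if $e^{(k)}_l\in\{0,1\}$, and all other coefficients are zero. In particular $\beta_h\in\Delta$, and $\Phi_k$ does not involve the blocks below level $h$.

Call an earlier cut *current* if its level is $j$ and its word agrees with $e$ above level $j$. If $e_j=*$, there is no current cut. Otherwise put $\pi=e_d\cdots e_{j+1}$. The only words that can give current cuts are $\pi\,0\,2\cdots2$ and $\pi\,1*\cdots*$. Neither precedes $e$ if $e_j=0$, only the first does if $e_j=1$, and both do if $e_j=2$.

*Step 2. A problem in the plane.*

Freeze the blocks above level $j$ at their values in $x$. Let $G\subset\mathbb R^2$ be the set of blocks at level $j$ that satisfy the current cuts. Then $x^j\in G$. Let $\xi$ be the point of $G$ of least Euclidean norm.

If $e_j\in\{0,*\}$, then $G=\mathbb R^2$ and $\xi=0$.

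In the other cases, a current cut divided by $\omega_j$ reads
$$\alpha\big(1-\sigma-\Gamma(a+b)\big)+\beta(1-\sigma-a)+\kappa\le0. \tag{9}$$
Here $\sigma=\sigma_j(x)$ satisfies $|\sigma|\le10^{-3}$, and $\beta\in\Delta$. We have $\alpha\in\Delta$ for the first current cut and $\alpha=0$ for the second. The constant $\kappa$ comes from the levels $l>j$ with $e_l=0$, where $u_l(x),v_l(x)\in\Delta$. Hence $0\le\kappa\le10^{-3}$ by (7).

If $e_j=1$, put
$$\alpha'=\alpha+\beta/\Gamma\in[0.99,1.02],\qquad\lambda=(\alpha+\beta)(1-\sigma)+\kappa\in[1.97,2.03].$$
Then $G=\{(a,b):\Gamma(\alpha'a+\alpha b)\ge\lambda\}$, and
$$\Gamma\xi=\frac{\lambda\,(\alpha',\alpha)}{\alpha'^2+\alpha^2}\in[0.93,1.06]^2.$$

If $e_j=2$, the second current cut says that $v_j\le-\kappa/\beta\le0$. Its point of least norm is $(1-\sigma+\kappa/\beta,\,0)$, whose first coordinate lies in $\Delta$. At this point $u_j\le-\Gamma/2$ and $v_j\le0$, so the first current cut also holds. This point is therefore $\xi$.

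In all cases we obtain:

(P) *Every point of $G$ within distance $\delta$ of $\xi$, combined with the higher blocks of $x$, satisfies the condition for $e_j$ at level $j$.*

*Step 3. A comparison point in $C_n$.*

Define $w$ by
$$w^l=x^l\ \ (l>j),\qquad w^j=\xi,\qquad w^i=(2,0)\ \ (i<j).$$
By (P), $w$ satisfies the conditions for $e$ at all levels $\ge j$. For $i<j$ we have $\sigma_i(w)\ge-10^{-3}$, so $u_i(w),v_i(w)\le-0.99$. In particular, $u_l(w),v_l(w)\le1.01$ at every level $l$.

Let $\Phi_k$, $k<n$, be a cut of level $h$. We show that $\Phi_k(w)\le0$ in each of four cases.

(a) If $h>j$, then $\Phi_k(w)=\Phi_k(x)\le0$.

(b) If $h<j$, or if $h=j$ and $e_j=*$, then $u_h(w),v_h(w)\le-0.99$. By (7) and (8),
$$\Phi_k(w)\le\big(-0.99^2+10^{-3}\big)\omega_h<0.$$

(c) If the cut is current, then $\Phi_k(w)\le0$ because $\xi\in G$.

(d) In the remaining case $h=j$, $e_j\ne*$, and $e^{(k)}$ differs from $e$ above level $j$. Above that level both words contain only the letters $0$ and $2$. Since $e^{(k)}$ precedes $e$, at the highest level $l$ where they differ we have $e_l^{(k)}=0$ and $e_l=2$. Thus $\alpha_l\in\Delta$ and $u_l(w)\le-\Gamma/2$. As $\omega_l\ge1$ and $\Gamma=10^4\omega_1$,
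$$\Phi_k(w)\le-0.99\,\omega_l\frac\Gamma2+2(1.01)^2\sum_{i=1}^d\omega_i\le-0.49\,\Gamma+3\omega_1<0.$$

Hence $w\in C_n$.

*Step 4. The block $x^j$ is close to $\xi$.*

Since $x=P_{C_n}0$, we have $\|x\|\le\|w\|$. The blocks above level $j$ cancel, and so
$$\Gamma^{4j}|x^j|^2\le\Gamma^{4j}|\xi|^2+4\sum_{i<j}\Gamma^{4i}.$$
Since $x^j\in G$ and $\xi=P_G0$, it follows that
$$|x^j-\xi|^2\le|x^j|^2-|\xi|^2\le\frac4{\Gamma^4-1}\le\delta^2.$$
By (P), $x$ satisfies the condition at level $j$. This completes both inductions. □

**Theorem 3.6** *For every even $m\ge2$ there are an invertible matrix $T\in\mathbb Z^{m\times m}$ and a vector $c\in\mathbb Z^m$, with entries of absolute value at most $10^{2m(m+1)}$, having the following property. For $E=F=\ell_2^m$, $K=\{y:y\le c\}$ and $x_0=0$, Algorithm 1 applied to the single-set problem takes exactly*
$$\nu=2^{m/2+1}-2$$
*steps. Moreover,*
$$\operatorname{dist}(x_n,S)\ge\big(1-2\cdot10^{-2m}\big)\operatorname{dist}(x_0,S)\qquad\text{for all }n<2^{m/2}. \tag{10}$$

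*Proof* Take $d=m/2$ and consider (5). By Proposition 3.5 and Table 1, $x_n$ violates an inequality as long as $e^{(n)}$ contains a $0$ or a $1$, and $x_n\in S$ when $e^{(n)}=2\cdots2$. This gives the value of $\nu$.

For $n<2^d$, the top letter of $e^{(n)}$ is $0$ or $1$. The top block of $x_n$ then has norm at most $1.6/\Gamma$, and the other blocks have norm at most $1.2$. Hence $\|x_n\|\le2\Gamma^{2d-1}$. Every point of $S$ has $a_d\ge1$, so $\operatorname{dist}(0,S)\ge\Gamma^{2d}$. Now (10) follows from the triangle inequality and $\Gamma=10^{2m}$.

Finally, the substitution $\tilde x^j=\Gamma^{2j}x^j$ is an isometry of $E$ onto $\ell_2^m$. Multiplying all the inequalities (5) by the same number $\Gamma^{2d}$ does not change the cuts. After these two operations the data are integers of absolute value at most $\Gamma^{2d+1}=10^{2m(m+1)}$. □

*Remark 3.7* The same run occurs with bounded boxes, as used in [14]. Give $K$ lower endpoints below all coordinates of $Tx_0,\dots,Tx_\nu$, and take for $L_1$ a box containing $z_0,\dots,z_\nu$.

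On the other hand, if the $m$ inequalities are supplied as $m$ separate half-spaces $K_j$, then $\nu\le m$ by Theorem 3.2. Grouping constraints into one box can therefore increase the number of steps exponentially.

*Remark 3.8* Exact projections are essential for finite termination. In the $\varepsilon$-enlarged method [14, Algorithm 1], take $E=F=\mathbb R$, $T$ the identity, $A_1=0$, $B_1$ the normal cone operator of $\{0\}$, and $x_0=1$. In the notation of [14], the cuts are $x_nz\le\mu_n\varepsilon_n$. If all $\varepsilon_n>0$, then all $x_n>0$, whereas $S=\{0\}$.

*Remark 3.9* We have not determined the exact growth rate when $E$ is Euclidean. For an orthant and even $m$, the worst case lies between $2^{m/2+1}-2$ and $2^m-1$. The matrices in Theorem 3.6 are very badly conditioned, and the theorem makes no claim about typical instances.

## 4 Applications

### 4.1 Linear equations

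For equations, the number of steps depends strongly on the norm in which the residual is measured. Part (iii) below follows readily from classical facts about Craig's method [2, 5] (see also [4, Section 6]) and is included for comparison.

**Theorem 4.1** *Let $\dim F=m$ and $b\in T(E)$, and consider the single-set problem for $K=\{b\}$.*

*(i) In all cases $\nu\le3^m$.*

*(ii) If $F$ is a Hilbert space, then $\nu\le2m$.*

*(iii) If $E$ and $F$ are Hilbert spaces, then the iterates are those of Craig's conjugate gradient method, and $\nu\le m$.*

*(iv) For each $p\in(1,\infty)\setminus\{2\}$ there is $c_p>0$ with the following property. For all large $m$, the space $F=\ell_p^m$ has a uniformly convex and smooth renorming $E$ such that, with $T$ the identity, $b=0$ and a suitable $x_0$,*
$$\nu\ge\exp(c_pm^{1/3}).$$

*Proof* Part (i) follows from Lemma 3.1(ii) and Theorem 3.2. In (ii), the cuts say that the non-zero residuals $\rho_n=Tx_n-b$, $n<\nu$, have pairwise non-positive inner products, so Lemma 2.3 applies.

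Craig's method is the conjugate gradient method for $TT^*y=b-Tx_0$, written in the variable $x=x_0+T^*y$. Until the residual vanishes, it reads
$$q_0=T^*\rho_0,\qquad x_{n+1}=x_n-\frac{\|\rho_n\|^2}{\|q_n\|^2}\,q_n,\qquad q_{n+1}=T^*\rho_{n+1}+\frac{\|\rho_{n+1}\|^2}{\|\rho_n\|^2}\,q_n.$$
Its residuals are mutually orthogonal [5]. Hence its $n$-th iterate satisfies all the cuts $\langle Tz-b,\rho_k\rangle\le0$, $k<n$, with equality. The recursion also shows that $x_0-x_n$ is a non-negative combination of their normals $T^*\rho_k$. By Lemma 2.1 and induction, this iterate is $P_{C_n}x_0$. Orthogonality gives $\nu\le m$, and (iii) follows.

For (iv), let $D\ge2$ and $H=2^D$. We construct vectors satisfying (4), using the familiar device of comparing two integers at their highest differing binary digit.

*Step 1. Three random families.*

For $0\le k<H$, let $k_i$ be the $i$-th binary digit of $k$, and put $k^{(i)}=\lfloor k/2^{i+1}\rfloor$. Let $h_0,h_1,\dots$ be independent fair signs. We define three families $(A_k,B_k)_{k<H}$ with values in $\{-1,0,1\}^2$.

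For family $0$, independently choose $i\in\{0,\dots,D-1\}$ uniformly and toss a fair coin. For all $k$, put $(A_k,B_k)=h_{k^{(i)}}(k_i,1)$ on heads and $(A_k,B_k)=h_{k^{(i)}}(1,-k_i)$ on tails. Then
$$\mathbb E[A_kB_n]=\frac1{2D}\sum_{i:\ k^{(i)}=n^{(i)}}(k_i-n_i)=\frac{\operatorname{sgn}(k-n)}{2D}.$$

For family $r\in\{1,2\}$, put $(A_k,B_k)=(0,h_k)$ if $k\equiv r\pmod2$, and $(A_k,B_k)=(h_{k+1},0)$ otherwise. Then $\mathbb E[A_kB_n]=1$ if $n=k+1\equiv r\pmod 2$, and $\mathbb E[A_kB_n]=0$ in all other cases.

*Step 2. Sampling.*

Since $p\ne2$, the vectors $(\varphi(1),1)$ and $(\varphi(2),2)$ are linearly independent. So the convex hull of these vectors and their negatives contains a square $[-\gamma,\gamma]^2$, with $\gamma>0$ depending only on $p$.

Given the values of one family, we can therefore draw conditionally independent $\xi_k\in\{\pm1,\pm2\}$ such that $(\varphi(\xi_k),\xi_k)$ has conditional mean $\gamma(A_k,B_k)$. For $k\ne n$,
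$$\mathbb E[\varphi(\xi_k)\xi_n]=\gamma^2\,\mathbb E[A_kB_n],\qquad|\varphi(\xi_k)\xi_n|\le2^p.$$

Repeat the whole experiment for family $r$ independently $m'=\lfloor m/3\rfloor$ times, and let $s_k^r\in\mathbb R^{m'}$ list the values of $\xi_k$. There are fewer than $3\cdot4^D$ averages $\langle s_n^r,\varphi(s_k^r)\rangle/m'$ with $k\ne n$. By Lemma 2.4, there is a constant $C_p$ such that, if $m'\ge C_pD^3$, then with positive probability all of them lie within $\gamma^2/(8D)$ of their means. Fix such an outcome.

*Step 3. Adjustment.*

Let $s_n$ be the concatenation of $s_n^0,s_n^1,s_n^2$, padded with zeros to length $m$, in which the block $r\in\{1,2\}$ with $r\equiv n\pmod2$ is multiplied by a number $\theta_n\in[0,1]$. For every choice of these numbers and all $k\ne n$,
$$\left|\frac{\langle s_n,\varphi(s_k)\rangle}{\gamma^2m'}-\frac{\operatorname{sgn}(k-n)}{2D}-\theta_n\mathbf 1_{\{n=k+1\}}\right|\le\frac3{8D}.$$
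Thus $\langle s_n,\varphi(s_k)\rangle$ is positive for $n<k$ and negative for $n>k+1$. Since $H\ge4$, every $s_k$ is non-zero, so it is also positive for $n=k$.

For $n=k+1$, the same quantity is negative at $\theta_n=0$ and positive at $\theta_n=1$. Put $\theta_0=1$ and choose $\theta_1,\theta_2,\dots$ successively to make it zero. Now (4) holds for $K=\{0\}$, and Lemma 3.3 gives $\nu\ge2^D$. Taking $D=\lfloor(m'/C_p)^{1/3}\rfloor$ proves (iv). □

### 4.2 The sets on which the method always stops

**Theorem 4.2** *Let $K$ be a non-empty closed convex subset of a finite-dimensional space $F$. The following are equivalent.*

*(i) $K$ is boundedly polyhedral.*

*(ii) $\nu<\infty$ for every consistent single-set problem for a translate of $K$, whatever $E$, $T$ and $x_0$ are.*

*Proof* Assume (i), and let $K'$ be a translate of $K$. Since $\|x_n-x_0\|\le\operatorname{dist}(x_0,S)$, the points $y_n=P_{K'}Tx_n$ lie in some polytope $\Pi$. They are then also the projections of $Tx_n$ onto the polytope $K'\cap\Pi$. Hence $\nu\le\chi(K'\cap\Pi)<\infty$.

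Suppose that (i) fails. By Lemma 2.2, there is a translate $K'$ containing $0$ whose generated cone $C$ is not closed. Take $q\in\overline C\setminus C$. Since $q$ is not interior to $\overline C$, there is $f\ne0$ with $f\le0$ on $\overline C$ and $\langle q,f\rangle=0$. Put $w=q+J_F^{-1}f$. For $t>0$ we have $tw\notin K'$ and, by Lemma 2.1, $P_{\overline C}(tw)=tq$.

Let $E=\mathbb R$, $Tt=tw$ and $x_0=1$. Then $0\in S$, and $S$ contains no positive number. Consider the cut generated at some $t>0$. Put $y=P_{K'}(tw)$ and $g=J_F(tw-y)$, so that the cut is
$$\{z\in\mathbb R:z\langle w,g\rangle\le\langle y,g\rangle\}.$$
Since $0\in K'$, we have $\langle y,g\rangle\ge0$. If equality held, then $g\le0$ on $K'$ and hence on $\overline C$. Lemma 2.1 would give $y=P_{\overline C}(tw)=tq$, contradicting $q\notin C$.

Thus the cut is a neighborhood of $0$. By induction, every $C_n$ is a neighborhood of $0$ and every $x_n$ is positive. Hence $\nu=\infty$. □

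### 4.3 Split minimum point problem

Let $f_i$ on $E$ and $g_j$ on $F$ be convex functions, and take $L_i=\operatorname{argmin}f_i$ and $K_j=\operatorname{argmin}g_j$ in (1). The method of [14, Corollary 4.2] is Algorithm 1 with the projections onto $L_i$ and $K_j$ replaced by the proximal mappings of $\lambda_nf_i$ and $\mu_ng_j$. It converges strongly to $P_Sx_0$ if $\lambda_n,\mu_n,r_n\ge a>0$ and $\sup_nr_n<\infty$ [14, Corollary 3.6].

**Corollary 4.3** *Under these conditions, if each $f_i$ and $g_j$ is the maximum of finitely many continuous affine functions, then $x_n=P_Sx_0$ for all large $n$.*

*Proof* Let $g$ be one of the functions, and let $Z$ be its polyhedron of minimizers. Apply Hoffman's bound [7] in the finite-dimensional quotient by the common kernel of the linear parts. It gives $\kappa>0$ with $g-\min g\ge\kappa\operatorname{dist}(\cdot,Z)$. So every subgradient of $g$ at a point outside $Z$ has norm at least $\kappa$.

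Let $y$ be the proximal point of $w$ with parameter $\mu\ge a$. Then $\|w-y\|\le\operatorname{dist}(w,Z)$ and $J(w-y)/\mu\in\partial g(y)$. Consequently $y=P_Zw$ whenever $\operatorname{dist}(w,Z)<a\kappa$.

Since $x_n\to P_Sx_0$, we get $Tx_n-y_{j,n}\to0$ for every $j$, and hence $z_n\to P_Sx_0$. From some index on, all the proximal steps are therefore projections onto polyhedra. The counting argument of Theorem 3.2 applies to the remaining steps. □

## 5 Numerical test

Both examples are in exact arithmetic.

*Example 5.1* In [14, Example 5.1], the spaces are Euclidean, $Tx=(4x_1,4x_3)$, and
$$L_i=[0,i]\times[-i,2i-1]\times[1-i,1+i],\qquad K_j=[1-j,j]\times[0,1+j]$$
for $1\le i\le100$ and $1\le j\le50$. The starting point is $(-1,-2,3)$ and $r_n=1$.

The first step selects $j_0=i_0=1$ and gives $y_0=(0,2)$, $z_0=(15,-2,-37)$ and $t_0=(1,-1,0)$. In coordinates $(\zeta_1,\zeta_2,\zeta_3)$, the two cuts are
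$$-4\zeta_1+10\zeta_3\le5,\qquad14\zeta_1-\zeta_2-37\zeta_3\le15.$$
The first iterate is $(0,-2,1/2)$, whose image lies in every $K_j$. The second step adds only the cut $\zeta_2\ge-1$ and produces $(0,-1,1/2)=P_Sx_0$. So the method solves this test problem exactly in two steps.

*Example 5.2* For the system (5) with $d=2$, Proposition 3.5 gives the following run.

| $n$ | Type of $x_n$ | Violated inequalities |
|---|---|---|
| 0 | $00$ | $u_2,v_2,u_1,v_1$ |
| 1 | $01$ | $u_2,v_2,v_1$ |
| 2 | $02$ | $u_2,v_2$ |
| 3 | $1*$ | $v_2$ |
| 4 | $20$ | $u_1,v_1$ |
| 5 | $21$ | $v_1$ |
| 6 | $22$ | none |

At $n=4$ the first level starts again, although all earlier cuts are still imposed. With $100$ inequalities, the same construction takes $2^{51}-2$ steps when they are supplied as one orthant, and at most $100$ steps when they are supplied as separate half-spaces.
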